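\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defin}{Definition}
\newtheorem{rem}{Remark}

\DeclareMathOperator{\supp}{supp}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\sfL}{\mathsf{L}}
\newcommand{\sfS}{\mathsf{S}}
\newcommand{\sfU}{\mathsf{U}}

\title{A Direct Proof that Restricted Strong Convexity \\ Implies Weak Submodularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We simplify the proof of a theorem of Elenberg, Khanna, Dimakis, and Negahban: if an objective is $m$-strongly concave and $M$-smooth on sparse vectors, then its subset selection function has submodularity ratio at least $m/M$. The existing argument invokes a first-order optimality condition and solves two quadratic maximization problems in order to compare both sides of the ratio with a gradient norm. Our proof needs none of these steps. It moves one coordinate at a time a fraction $m/M$ of the way from the old optimizer to the new one, and adds up the gains. The hypotheses and the constant are unchanged. With one further inequality, the same proof allows sign constraints, box constraints, and $\ell_1$ penalties.
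\end{abstract}

\section{Introduction}

Many estimation tasks ask for a model that uses at most $k$ out of $p$ available features. If $l(\cdot)$ measures goodness of fit, such as a log-likelihood, this leads to the problem
\begin{equation*}
\max_{\bbeta : \|\bbeta\|_0 \leq k} l(\bbeta) .
\end{equation*}
Greedy methods build the support one feature at a time, so their behavior is governed by the set function $f(\sfS)$ that records the best fit available from the features in $\sfS$. This function need not be submodular. Das and Kempe~\cite{DasKempe} saw that less is enough: greedy selection has a constant factor guarantee whenever the separate gains of several features add up to a fixed fraction of their joint gain. This property is called \emph{weak submodularity}, and they established it for linear regression.

Elenberg, Khanna, Dimakis, and Negahban~\cite[Theorem 1]{EKDN} established it for every objective with restricted strong concavity (RSC) parameter $m$ and restricted smoothness (RSM) parameter $M$, with fraction $m/M$. Let $\sfL$ be the current support, $\sfS$ a set of new features, and $\bg$ the gradient at the best parameter supported on $\sfL$. In its most economical form, their proof shows
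\begin{equation}\label{eq:old}
2m \left[ f(\sfL \cup \sfS) - f(\sfL) \right] \;\leq\; \sum_{j \in \sfS} g_j^2 \;\leq\; 2M \sum_{j \in \sfS} \left[ f(\sfL \cup \{j\}) - f(\sfL) \right] .
\end{equation}
Beyond applying RSC and RSM, this takes three steps. One shows that $\bg$ vanishes on $\sfL$, maximizes a quadratic upper model of $l$ over the vectors supported on $\sfL \cup \sfS$, and maximizes a quadratic lower model along each coordinate of $\sfS$.

In this paper we remove all three steps, along with the middle term of \eqref{eq:old}. Let $\bd$ be the displacement from the optimizer on $\sfL$ to the optimizer on $\sfL \cup \sfS$. The whole argument is as follows:
\begin{itemize}
\item By RSM, changing coordinate $j$ alone by $\frac{m}{M} d_j$ gains at least $\frac{m}{M}\left( g_j d_j - \frac{m}{2} d_j^2 \right)$.
\item By RSC, the joint gain is at most $\sum_j \left( g_j d_j - \frac{m}{2} d_j^2 \right)$.
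\end{itemize}
The two expressions agree term by term, so there is nothing to optimize. Old coordinates are treated exactly like new ones, so no optimality condition is needed. For this reason the proof also survives separable constraints and nonsmooth penalties, under which $\bg$ need not vanish on $\sfL$.

\paragraph{Related Work}
The main theorem is due to \cite{EKDN}, and the RSC condition comes from Negahban et al.~\cite{Negahban}. Versions of the theorem also appear in Bian et al.~\cite[Appendix G.2]{Bian} and Sakaue~\cite[Appendix A.1]{Sakaue}. Gurumoorthy et al.~\cite{Gurumoorthy} treat a quadratic objective with nonnegative weights, and point out that the argument of \cite{EKDN} has to be reworked because the gradient no longer vanishes. Agrawal et al.~\cite{Agrawal} recently gave another derivation with nonnegative weights. All earlier proofs for general objectives that we know follow the plan of \eqref{eq:old}.

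Our ingredients have precedents. Summing single-coordinate moves toward a reference vector is a device from the analysis of greedy methods; see Shalev-Shwartz et al.~\cite{SSZ}, Zhang~\cite{Zhang}, and especially Jalali et al.~\cite[Lemma 1]{Jalali} and Liu et al.~\cite{Liu}. Those arguments move the new coordinates, use stationarity on the old ones, and then tune the step. The trial points in \cite{EKDN} have the same shape, with a separately optimized multiplier for each coordinate. Shrinking a step by a ratio of curvature constants, while controlling a separable term by convexity, is familiar from proximal coordinate descent; see Richt\'arik and Tak\'a\v{c}~\cite{RT} and Karimireddy et al.~\cite[Lemma 11]{Karimireddy}. Our contribution is the observation that the single multiplier $m/M$, applied to old and new coordinates alike, proves the theorem outright.

\section{Preliminaries}\label{sec:prelim}

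We follow the notation of \cite{EKDN}. Write $[p] = \{1,\ldots,p\}$, let $\be_j$ be the $j$-th standard basis vector, and let $\|\bx\|_0 = |\supp(\bx)|$. Throughout, $l : \bbR^p \to \bbR$ is differentiable and $k \geq 1$ is an integer.

\begin{defin}[Submodularity Ratio \cite{DasKempe}]
For a monotone set function $f$ and a set $\sfU \subseteq [p]$, let
\begin{equation*}
\gamma_{\sfU,k} := \min_{\substack{\sfL \subseteq \sfU,\ |\sfS| \leq k \\ \sfL \cap \sfS = \emptyset}} \frac{\sum_{j \in \sfS} \left[ f(\sfL \cup \{j\}) - f(\sfL) \right]}{f(\sfL \cup \sfS) - f(\sfL)} .
\end{equation*}
Pairs with zero denominator also have zero numerator, and are left out of the minimum.
\end{defin}

\begin{defin}[Restricted Strong Concavity, Restricted Smoothness \cite{Negahban,EKDN}]
On a set $\Omega \subseteq \bbR^p \times \bbR^p$, the function $l$ is $m$-strongly concave if \eqref{eq:rsc} holds for all $(\bx,\by) \in \Omega$, and $M$-smooth if \eqref{eq:rsm} does:
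\begin{align}
l(\by) - l(\bx) &\leq \langle \nabla l(\bx), \by - \bx \rangle - \frac{m}{2} \|\by - \bx\|_2^2 , \tag{RSC}\label{eq:rsc} \\
l(\by) - l(\bx) &\geq \langle \nabla l(\bx), \by - \bx \rangle - \frac{M}{2} \|\by - \bx\|_2^2 . \tag{RSM}\label{eq:rsm}
\end{align}
Both parameters are taken to be positive.
\end{defin}

Two families of domains are relevant:
\begin{align*}
\Omega_s &:= \{ (\bx,\by) : \|\bx\|_0 \leq s,\ \|\by\|_0 \leq s,\ \|\bx - \by\|_0 \leq s \} , \\
\tilde{\Omega}_s &:= \{ (\bx,\by) : \|\bx\|_0 \leq s,\ \|\by\|_0 \leq s,\ \|\bx - \by\|_0 \leq 1 \} .
\end{align*}
Let $m_s, M_s$ be the best parameters on $\Omega_s$, and $\tilde{M}_s$ the best smoothness parameter on $\tilde{\Omega}_s$. Since $\tilde{\Omega}_{|\sfU|+1} \subseteq \Omega_{|\sfU|+k}$,
\begin{equation}\label{eq:order}
m_{|\sfU|+k} \leq \tilde{M}_{|\sfU|+1} \leq M_{|\sfU|+k} .
\end{equation}

\subsection{Support Selection Algorithms}

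The objective $l$ defines a monotone set function with $f(\emptyset) = 0$,
\begin{equation}\label{eq:f}
f(\sfS) := \max_{\supp(\bbeta) \subseteq \sfS} l(\bbeta) - l(\bzero) ,
\end{equation}
and $\bbeta^{(\sfS)}$ denotes a maximizer. We evaluate $f$ only on supports small enough for \eqref{eq:rsc} to apply. There the maximum is attained, because \eqref{eq:rsc} at $\bx = \bzero$ gives $l(\bbeta) \to -\infty$ as $\|\bbeta\|_2 \to \infty$.

Two greedy rules grow a support $\sfL$ from the empty set. \emph{Forward Stepwise} selection adds an index $j$ maximizing $f(\sfL \cup \{j\})$. \emph{Orthogonal Matching Pursuit} (OMP) adds an index $j$ maximizing $|\nabla l(\bbeta^{(\sfL)})_j|$.

\section{Approximation Guarantees}

We begin with the main theorem of \cite{EKDN}, with its original hypotheses and conclusion. All proofs are in Section~\ref{sec:proofs}.

\begin{theorem}[RSC/RSM Implies Weak Submodularity \cite{EKDN}]\label{thm:main}
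Let $\sfU \subseteq [p]$. Suppose that $l$ is $m_{|\sfU|+k}$-strongly concave and $M_{|\sfU|+k}$-smooth on $\Omega_{|\sfU|+k}$, and $\tilde{M}_{|\sfU|+1}$-smooth on $\tilde{\Omega}_{|\sfU|+1}$. Then the function $f$ in \eqref{eq:f} satisfies
\begin{equation}\label{eq:main}
\gamma_{\sfU,k} \geq \frac{m_{|\sfU|+k}}{\tilde{M}_{|\sfU|+1}} \geq \frac{m_{|\sfU|+k}}{M_{|\sfU|+k}} .
\end{equation}
\end{theorem}

\begin{rem}
The first bound in \eqref{eq:main} cannot be improved. In the example of Appendix~\ref{sec:example}, every inequality in its proof is an equality.
\end{rem}

The proof never uses a stationarity equation, and so it extends to objectives with a separable part that is nonsmooth or infinite.

\begin{theorem}[Separable Constraints and Penalties]\label{thm:separable}
Let $l$ be as in Theorem~\ref{thm:main}. For $j \in [p]$, let $h_j : \bbR \to \bbR \cup \{-\infty\}$ be concave and upper semicontinuous with $h_j(0) = 0$. Define $f$ by \eqref{eq:f} with $l$ replaced by
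\begin{equation*}
F(\bbeta) := l(\bbeta) + \sum_{j=1}^p h_j(\beta_j) .
\end{equation*}
Then \eqref{eq:main} holds, with the parameters of $l$ alone.
\end{theorem}

\begin{rem}
The choice $h_j(t) = -\lambda |t|$ with $\lambda \geq 0$ gives an $\ell_1$ penalty. Taking $h_j = 0$ on a closed interval containing $0$ and $h_j = -\infty$ elsewhere gives a box constraint. The interval $[0,\infty)$ gives the nonnegative weights studied in \cite{Gurumoorthy,Agrawal}.
\end{rem}

The left half of \eqref{eq:old} is used a second time in \cite{EKDN}, to analyze OMP. It can be dispensed with there too.

\begin{cor}[Forward Stepwise and OMP Guarantees \cite{EKDN}]\label{cor:greedy}
Let $1 \leq r \leq p$, let $l$ be strongly concave and smooth on $\Omega_{r+k}$, and put $\alpha = m_{r+k}/\tilde{M}_{r+1}$. Let $f$ be as in \eqref{eq:f}. After $r$ steps of either algorithm, the selected set $\sfS_r$ satisfies
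\begin{equation*}
f(\sfS_r) \geq \left( 1 - e^{-\alpha r/k} \right) \max_{|\sfS| \leq k} f(\sfS) .
\end{equation*}
For $r = k$ the factor is at least $1 - e^{-m_{2k}/M_{2k}}$.
\end{cor}

\section{Theorem Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:mainproof}

\begin{proof}
Write $m = m_{|\sfU|+k}$, $M = \tilde{M}_{|\sfU|+1}$, and $\alpha = m/M$. Given disjoint sets $\sfL \subseteq \sfU$ and $\sfS$ with $|\sfS| \leq k$, put
\begin{equation*}
\bx = \bbeta^{(\sfL)}, \qquad \bd = \bbeta^{(\sfL \cup \sfS)} - \bx, \qquad \bg = \nabla l(\bx) .
\end{equation*}
For every $j \in \sfL \cup \sfS$, the vector $\bx + \alpha d_j \be_j$ is supported on $\sfL \cup \{j\}$. Hence the definition of $f$, \eqref{eq:rsm} on $\tilde{\Omega}_{|\sfU|+1}$, and $M\alpha = m$ give
\begin{equation}\label{eq:coordinate}
f(\sfL \cup \{j\}) - f(\sfL) \;\geq\; l(\bx + \alpha d_j \be_j) - l(\bx) \;\geq\; \alpha \left( g_j d_j - \frac{m}{2} d_j^2 \right) .
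\end{equation}
Sum over $j \in \sfL \cup \sfS$, a set that contains the supports of $\bx$ and $\bd$. The left side is zero for $j \in \sfL$, so by \eqref{eq:rsc} on $\Omega_{|\sfU|+k}$,
\begin{equation}\label{eq:sum}
\sum_{j \in \sfS} \left[ f(\sfL \cup \{j\}) - f(\sfL) \right] \;\geq\; \alpha \left( \langle \bg, \bd \rangle - \frac{m}{2} \|\bd\|_2^2 \right) \;\geq\; \alpha \left[ l(\bx + \bd) - l(\bx) \right] .
\end{equation}
The last bracket equals $f(\sfL \cup \sfS) - f(\sfL)$, so $\gamma_{\sfU,k} \geq \alpha$. The second inequality in \eqref{eq:main} is \eqref{eq:order}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:separable}}

\begin{proof}
Each $h_j$ lies below an affine function. Thus on a support of size at most $|\sfU|+k$, the upper semicontinuous function $F$ tends to $-\infty$ at infinity and attains a finite maximum. Define $\alpha, \bx, \bd$ as before, now using maximizers of $F$, and keep $\bg = \nabla l(\bx)$. All the values $h_j(x_j)$ and $h_j(x_j + d_j)$ are finite. Since $0 < \alpha \leq 1$ by \eqref{eq:order}, concavity gives
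\begin{equation*}
h_j(x_j + \alpha d_j) - h_j(x_j) \geq \alpha \left[ h_j(x_j + d_j) - h_j(x_j) \right] .
\end{equation*}
Adding this to the second inequality in \eqref{eq:coordinate}, we get for every $j \in \sfL \cup \sfS$
\begin{align*}
f(\sfL \cup \{j\}) - f(\sfL) &\geq F(\bx + \alpha d_j \be_j) - F(\bx) \\
&\geq \alpha \left( g_j d_j - \frac{m}{2} d_j^2 + h_j(x_j + d_j) - h_j(x_j) \right) .
\end{align*}
Sum over $j \in \sfL \cup \sfS$. The left side again vanishes for $j \in \sfL$. By \eqref{eq:rsc}, the right sides add up to at least $\alpha [F(\bx + \bd) - F(\bx)] = \alpha [f(\sfL \cup \sfS) - f(\sfL)]$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:greedy}}

\begin{proof}
Let $\sfS^*$ maximize $f$ among sets of size at most $k$. Consider a step that adds the index $v$ to the current set $\sfL$, with gain $G = f(\sfL \cup \{v\}) - f(\sfL) \geq 0$. Use the notation of Section~\ref{sec:mainproof} with $\sfS = \sfS^* \setminus \sfL$ and any $\sfU \supseteq \sfL$ of size $r$, and let $w_j$ denote the right side of \eqref{eq:coordinate}.

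We claim that $G \geq w_j$ for all $j \in \sfS$. For Forward Stepwise selection this follows from \eqref{eq:coordinate} and the choice of $v$. For OMP, take $t = \pm \alpha d_j$ with the sign chosen so that $t g_v \geq 0$. Since $|g_v| \geq |g_j|$, \eqref{eq:rsm} gives
\begin{equation*}
G \geq l(\bx + t \be_v) - l(\bx) \geq t g_v - \frac{M}{2} t^2 \geq w_j .
\end{equation*}
Also $w_j \leq 0$ for $j \in \sfL$, by \eqref{eq:coordinate}. The second inequality in \eqref{eq:sum} and monotonicity now yield
\begin{equation*}
k G \geq \sum_{j \in \sfL \cup \sfS} w_j \geq \alpha \left[ f(\sfL \cup \sfS) - f(\sfL) \right] \geq \alpha \left[ f(\sfS^*) - f(\sfL) \right] .
\end{equation*}
So the gap $f(\sfS^*) - f(\sfL)$ after a step is at most $1 - \alpha/k$ times the gap before it. Iterating as in \cite{NWF}, we obtain $f(\sfS^*) - f(\sfS_r) \leq (1 - \alpha/k)^r f(\sfS^*) \leq e^{-\alpha r/k} f(\sfS^*)$. The statement for $r = k$ follows from \eqref{eq:order}.
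\end{proof}

\section{Conclusions}

The theorem of \cite{EKDN} follows by summing a single one-coordinate inequality. At the step fraction $m/M$, the lower bound from smoothness is exactly $m/M$ times that coordinate's share of the upper bound from strong concavity. Stationarity and the solution of quadratic subproblems play no role, and without them the constrained and penalized versions have essentially the same proof.

\appendix
\section{Tight Example (Quadratic Objective)}\label{sec:example}

Given $0 < m \leq M$, take $p = k = 2$, $\sfU = \emptyset$, and
\begin{equation*}
l(\bbeta) = \beta_1 + \beta_2 - \frac{m}{2} \left( \beta_1^2 + \beta_2^2 \right) - \frac{M - m}{2} (\beta_1 - \beta_2)^2 .
\end{equation*}
The negative Hessian has eigenvalues $m$ and $2M - m$, and both of its diagonal entries equal $M$. Thus $m_2 = m$ and $\tilde{M}_1 = M$. For $\sfL = \emptyset$ and $\sfS = \{1,2\}$ we have $\bx = \bzero$, $\bd = (1/m, 1/m)$, and $f(\sfS) = 1/m$. Along either axis $l(t \be_j) = t - M t^2/2$, which is largest at $t = 1/M = \alpha d_j$. So the trial points in \eqref{eq:coordinate} are the exact one-feature optimizers, $f(\{j\}) = 1/(2M)$, and $\gamma_{\emptyset,2} = m/M$.

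\end{document}
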